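# The Price of Not Ordering a Markovian Teammate's Features Is Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Markovian teammate acts on an unknown subset of $n$ features of the history of play. The LCM algorithm of Chakraborty and Stone cooperates with it efficiently when the relevant features come early in a given ordering. This paper determines what is possible without such an ordering, in terms of the number $N$ of feasible joint values of the relevant features. Consider unichain teammates, a fixed accuracy, return mixing time $O(N)$, and $4\le N\le n$. Over games with at most $n$ actions, the worst-case sample complexity is $(n/d)^d$, where $d=\lfloor\log_2N\rfloor$, up to a factor polynomial in $n$. For any fixed number of actions, at least two, and $N\ge\log_2 n$, it is $n^{\log_2(N/\log_2n)\pm O(\log\log N)}$. Hence no learner is polynomial in $n$ and $N$. Yet quasi-polynomially many steps suffice, even when $\Omega(N)$ features are relevant. Both upper bounds come from one algorithm, which is safe with arbitrary teammates but is not computationally efficient.

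**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Ad hoc teamwork, Feature selection, Lower bounds, Sample complexity

## 1. INTRODUCTION

An agent that joins an ad hoc team has to discover which aspects of the past its teammate responds to. Chakraborty and Stone [2] model this with a *Markovian teammate*. The learner holds an ordered library $\mathcal F$ of $n$ discrete features of the history. The teammate's policy depends on an unknown subset $F$, whose next value is determined by its current value and the joint action.

Their algorithm LCM comes within $O(\epsilon)$ of the optimal return in $\tilde O(N_Kn^3T^3/\epsilon^7)$ steps, under a gap assumption that they later remove by restarts. Here $T$ is a mixing time, $K$ is the position of the last relevant feature, and $N_K$ counts the feasible values of the first $K$ features.

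As they point out, this bound is only as good as the ordering. A learner that knew $F$ would face just $N$ states, where $N$ counts the feasible values of $F$ alone, and $N_K$ can be exponentially larger. How far can $N_K$ be reduced toward $N$?

One might hope for a bound polynomial in $n$ and $N$, since each step supplies data about every subset at once. One might instead fear a bound exponential in $N$. Features of a shared history are strongly dependent, so $F$ can contain $\Omega(N)$ indispensable features. We show that the truth lies in between.

1. **A lower bound (Theorem 3.1).** In a pure coordination game, every learner can be forced to spend $n^{\Omega(\log N)}$ steps, with $n$ polynomial in $N$. This holds with two actions, fully known features, and the gap assumption of [2].

2. **An algorithm (Theorem 4.8).** "Learning with Unordered Features", or LUF, replaces $N_K$ by
$$\min\Big\{N_K,\ N\sum_{i\le\log_2N}\binom Ki\Big\},$$
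at the cost of factors polynomial in $N$ and the number of actions. It applies to every unichain Markovian teammate. It needs no gap assumption, and it is not told $K$, $N$, $T$ or how the features transition.

3. **The exponent (Theorem 5.2).** Take a fixed accuracy, mixing time $O(N)$, and $N\le n$. If games may have up to $n$ actions, the two bounds agree up to a polynomial factor. For a fixed action set and $N\ge\log_2n$, the Markov property lowers the exponent of $n$ to $\log_2(N/\log_2n)\pm O(\log\log N)$.

Section 2 fixes notation. Sections 3 to 5 prove the three results in order. Section 6 discusses related work and Section 7 concludes. Three technical lemmas are proved in the Appendix.

## 2. BACKGROUND AND CONCEPTS

Two agents repeatedly play a cooperative matrix game with action set $A$, where $|A|=q\ge2$, and a known common payoff $u:A^2\to[0,1]$. On step $t$ they simultaneously choose the *joint action* $\sigma_t=(a_t,b_t)$, where $a_t$ is the learner's action. The team receives $r_t=u(\sigma_t)$. The *return* at time $t$ is the average of $r_1,\dots,r_t$. The *security value* $SV$ is the learner's maximin payoff, and a *safety policy* is a mixed action that guarantees it. We write $\log$ for $\log_2$, and $B(k,d)=\sum_{i\le d}\binom ki$.

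A *feature* maps finite histories to a finite set of integer labels. The *library* is $\mathcal F=(f_1,\dots,f_n)$. Before step $t$ the learner sees the vector $x(t)$ of feature values on the history $\sigma_1\cdots\sigma_{t-1}$. For $G\subseteq\mathcal F$, let $x_G(t)$ be its restriction to $G$. Let $N(G)$ be the number of values that $G$ takes over all histories.

A set $G$ is *Markovian* if, on all histories, $x_G(t+1)$ is a fixed function of $x_G(t)$ and $\sigma_t$. A *Markovian teammate* draws $b_t$ from $\pi_t=\pi(x_F(t))$, for some Markovian set $F$. We write $N=N(F)$. We let $K\ge1$ be least with $F\subseteq\{f_1,\dots,f_K\}$, and put $N_K=N(\{f_1,\dots,f_K\})$.

Such a teammate induces a Markov decision process (MDP) on the $N$ values of $F$. As in [2], we assume that this MDP is unichain. Its optimal long-run return $U^*$ then does not depend on the start state.

The *$\epsilon$-return mixing time* [9] of a policy is the least $T$ such that, from every state and for all $H\ge T$, its expected $H$-step return is within $\epsilon$ of its long-run return. By the mixing time of a teammate we mean that of an optimal policy.

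Assumption 1 of [2] asks that $T$ bound this mixing time. It also asks that every suboptimal policy have expected $T$-step return below $U^*-2\epsilon$ from every state. We read it as a condition on deterministic stationary policies.

Finally, the *order-free sample complexity* $C(n,N,q)$ is the least integer $t_0\ge1$ with the following property. For every game with $q$ actions and every fully known library of at most $n$ features, there is a learner such that
$$\Pr\big[\text{the return is at least }U^*-\tfrac1{20}\text{ at all times }t\ge t_0\big]\ge\tfrac23$$
with every unichain Markovian teammate that has $N(F)\le N$ and $\frac1{100}$-return mixing time at most $2200N$. The constants are chosen to fit the example of the next section.

## 3. A LOWER BOUND

The example is a combination lock [12] whose password is cut into blocks. Each feature checks one block against one word. An additional block multiplies the number of passwords by the number of words, but it only about doubles the number of relevant states.

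Let $A=\{0,\dots,q-1\}$, and let $u(a,b)$ be $1$ if $a=b$ and $0$ otherwise. Fix integers $d,\ell\ge1$ and put $L=d\ell$.

A *counter* starts at $0$ and increases on each step until it reaches $L$. It then stays at $L$ until the teammate plays $0$, when it returns to $0$. The learner's actions at counter values $0,\dots,L-1$ form a *guess*, which we divide into $d$ blocks of length $\ell$.

For each block $m\le d$ and word $w\in A^\ell$ there is a feature $f_{m,w}$, consisting of the counter and a flag. The flag is set to $1$ whenever the counter is $0$. It drops to $0$ as soon as an action in block $m$ differs from the corresponding letter of $w$. Otherwise it is unchanged.

The teammate with password $(w_1,\dots,w_d)$ uses $F=\{f_{1,w_1},\dots,f_{d,w_d}\}$. Its *open state* has counter $L$ and all $d$ flags equal to $1$. There it plays $0$ with probability $1/(10L)$, and $1$ otherwise. In every other state it plays $0$ and $1$ with equal probability.

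**Theorem 3.1.** *This library has $dq^\ell$ features, each Markovian on its own.*

*(a) Each of the $q^L$ teammates has $N=1+\ell(2^{d+1}-2)$, and $N_K<2q^L$ under every ordering. Each is unichain and satisfies Assumption 1 of [2] with $\epsilon=1/100$ and $T=2200L$.*

*(b) For every learner and every integer $t$ with $12\le t\le Lq^L/4$, there is one of these teammates with whom the return at time $t$ reaches $U^*-1/20$ with probability at most $1/2$.*

*Proof.* (a) There is one state with counter $0$. When the counter lies in $((m-1)\ell,m\ell]$, the first $m$ flags of $F$ are arbitrary and the others equal $1$. Summing gives $N$. The value of the whole library is determined by the part of the current guess entered so far. Hence $N_K\le\sum_{i\le L}q^i<2q^L$.

From any state and under any policy, the counter next returns to $0$ within $11L$ steps in expectation. So the MDP is unichain. For a stationary policy with long-run return $U$, let $V(s)$ be the expected sum of $r_t-U$ from state $s$ until that return to $0$. Then $|V|\le11L$, and $V$ solves the policy's Poisson equation. The policy's expected $H$-step return is therefore within $22L/H$ of $U$, from every state.

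A deterministic stationary policy always makes the same guess. The policies that guess correctly and play $1$ in the open state share one long-run return, which is at least $(10L-1)/(11L)\ge9/11$. Every other deterministic stationary policy has expected payoff at most $1/2$ in each recurrent state. Since $\frac12+\frac1{100}<\frac9{11}-\frac2{100}$, Assumption 1 holds.

(b) Run the learner with a reference teammate that always plays $0$ and $1$ with equal probability. Every step has conditional expected payoff at most $1/2$. By the Azuma–Hoeffding inequality, the return at time $t$ reaches $3/4$ with probability at most $e^{-t/8}<1/4$.

This run completes at most $t/L\le q^L/4$ guesses. So some password is guessed with probability at most $1/4$. The run with that password's teammate can be coupled to equal the reference run until the password is guessed. Its return thus reaches $3/4$ with probability at most $1/2$. Finally, $U^*-1/20>3/4$. ∎

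For example, take $q=2$ and $\ell=d$. Then $n$ and $N$ are both $\Theta(d2^d)$ and $T=O(d^2)$, while the lower bound exceeds $2^{d^2-2}$. For all large $L$ the bound is also $\Omega(TN_K)$. So on these instances the linear dependence of LCM on $N_K$ cannot be improved, although $N$ may be far smaller than $N_K$.

We next show that no library is much harder than this one.

## 4. LUF

We present LUF in three parts. Section 4.1 specifies the algorithm. Section 4.2 introduces the quantity that governs its sample complexity. Section 4.3 gives the analysis.

### 4.1 High level idea behind LUF

LUF takes parameters $0<\epsilon\le1/5$ and $0<\delta<1$. It treats every small finite-state machine as a possible teammate, and uses the features only to rule machines out.

An *$M$-state machine* $g$ has states $1,\dots,M$ and starts in state $1$. It has a deterministic transition table on joint actions, and a mixed action for each state. Let $z^g(t)$ be its state after $\sigma_1\cdots\sigma_{t-1}$, and let $p_t^g$ be the mixed action of that state. A set $G$ of features *matches $g$ through step $t$* if
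$$x_G(s)=x_G(s')\iff z^g(s)=z^g(s')\qquad\text{for all }s,s'\le t.$$
In that case $x_G$ takes at most $M$ values on these steps, and $p_s^g$ is a function of $x_G(s)$ on them. For $M\ge N$, the true teammate is an $M$-state machine that $F$ matches forever.

Machines must also predict well. We compare mixed actions by
$$h(p,p')=\sum_b\big(\sqrt{p(b)}-\sqrt{p'(b)}\big)^2\le2.$$
For each $M$, put a prior on $M$-state machines by choosing the table and the $M$ mixed actions independently and uniformly. Let $Q_t^M$ be the posterior prediction of $b_t$, and set
$$\beta_t^M=Mq^2\ln\big(3M(t+1)\big)+2\ln(3/\delta).$$

LUF keeps an *adviser* for each triple $e=(k,d,y)$ of integers with $1\le k\le n$ and $d,y\ge0$. The adviser uses the first $k$ features, $M=2^{d+1}-1$ states, and the horizon $H=2^y$. Its weight is
$$\omega_e=\frac1{k(k+1)(d+1)(d+2)(y+1)(y+2)},\qquad\text{so that}\quad\sum_e\omega_e\le1.$$
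After $t$ steps, a *candidate* of $e$ is an $M$-state machine $g$ that satisfies two conditions:

- some $G\subseteq\{f_1,\dots,f_k\}$ matches $g$ through step $t+1$;
- $\sum_{s\le t}h(p_s^g,Q_s^M)\le\beta_t^M$.

The adviser's *promise* is the largest expected return over the next $H$ steps that any policy earns with any candidate. By compactness it is attained, and the policy can be taken deterministic. Every promise is at least $SV$, since the safety policy earns $SV$ with any machine.

Each adviser also has a *debt* $\Gamma_e$, initially $0$, which records how far it has fallen short of its promises.

> **Algorithm 1: LUF.** Repeat forever, with $t$ the number of completed steps.
>
> 1. Call $e$ *eligible* if it has a candidate and $\max(\Gamma_e,0)+H\le\epsilon\,\omega_e\,t$.
> 2. If no adviser is eligible, play the safety policy for one step.
> 3. Otherwise take an eligible $e$ with the largest promise $v$, and follow its policy for $H$ steps. This is one *iteration*. If its average payoff is $R$, add $H(v-R-2\epsilon)$ to $\Gamma_e$.

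Only finitely many advisers are eligible at any time. The eligibility rule ensures that promises are nearly kept, whatever the teammate does.

**Lemma 4.1.** *Let $v(s)$ be the promise of the iteration containing step $s$. For every $t$, the sum of $v(s)-r_s$ over the steps $s\le t$ that lie in iterations is at most $3\epsilon t$.*

*Proof.* Fix an adviser $e$ that has been used by step $t$. Let $\Gamma$ be its debt at the start of its latest iteration. The sum of $v(s)-r_s-2\epsilon$ over its steps up to $t$ is at most $\Gamma+H\le\epsilon\omega_et$. Now sum over $e$. ∎

It remains to show that the adviser with the right parameters is soon eligible for good. The difficulty is that it may entertain exponentially many wrong sets $G$.

### 4.2 The rank of a library

We overcome this by placing the functions of all those sets in one small linear space. The space is used only in the analysis.

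**Definition.** The library has *$(k,M)$-rank at most $D$* if every play, of any length $\bar t$, admits vectors $\phi(1),\dots,\phi(\bar t)\in\{0,1,\dots,\bar t\}^D$ with the following property. Suppose that $G\subseteq\{f_1,\dots,f_k\}$, that $t\le\bar t$, and that $x_G$ takes at most $M$ values on steps $1,\dots,t$. Then every real function of $x_G(s)$ equals $\langle\theta,\phi(s)\rangle$ for all $s\le t$, for some $\theta\in\mathbb R^D$.

A *cylinder of degree $|I|$* is an indicator $\mathbf 1[x_I=y]$, where $I$ is a set of coordinates and $y$ is a vector of values. The following interpolation fact is known (see Section 6).

**Lemma 4.2.** *Every real function on a finite nonempty set $S$ of vectors is a linear combination of cylinders of degree at most $\log|S|$.*

*Proof.* Take a coordinate that is not constant on $S$, and restrict to the least frequent of the values that occur. This at least halves the set. After at most $\log|S|$ such restrictions one point remains. Record that point and its cylinder, delete the point from $S$, and repeat.

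Each recorded cylinder contains its own point and no later one. Their evaluation matrix is triangular with unit diagonal, so they form a basis. ∎

**Lemma 4.3.** *Every library has $(k,M)$-rank at most $\min\{N_k,\ M\,B(k,\lfloor\log M\rfloor)\}$.*

*Proof.* For the first bound, use the indicators of the values of the first $k$ features.

For the second, use one coordinate for each set $I$ of at most $\log M$ of these features and each $j\le M$. This coordinate indicates that $x_I(s)$ is the $j$-th distinct value of $x_I$ to appear in the play.

Let $G$ and $t$ be as in the definition, and let $I\subseteq G$. Every value of $x_I$ seen by step $t$ is among its first $M$ values. So on steps $1,\dots,t$, every nonzero cylinder in $G$ of degree at most $\log M$ is a coordinate. Apply Lemma 4.2 to the values of $x_G$ seen on these steps. ∎

### 4.3 Sample complexity

Fix a unichain Markovian teammate with $\epsilon$-return mixing time at most $T$. Let $e^*$ be the adviser with $k=K$, $d=\lfloor\log N\rfloor$ and $T\le H<2T$. Its number of states satisfies $N\le M<2N$, and we drop the superscript $M$. Let $D$ bound the $(K,M)$-rank of the library.

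A candidate can be wrong about transitions or about mixed actions. We treat transitions first. Call step $t$ a *break* if some $G\subseteq\{f_1,\dots,f_K\}$ matches some $M$-state machine through step $t$, but not through step $t+1$.

**Lemma 4.4.** *Every play contains at most $q^2(D+K)$ breaks.*

*Proof.* Fix a finite play. Let $\chi(t)\in\mathbb R^{D+K}$ consist of $\phi(t)$ followed by the first $K$ entries of $x(t+1)$. Let $t$ be a break, witnessed by $G$ and $g$, and put $E=\{s<t:\sigma_s=\sigma_t\}$. We show that $\chi(t)$ lies outside the span of $\{\chi(s):s\in E\}$. This can happen at most $D+K$ times for each joint action.

Suppose first that no $s\in E$ has $x_G(s)=x_G(t)$. Up to step $t$, the indicator of the value $x_G(t)$ is a linear function of $\phi$. It vanishes on $E$ but not at $t$.

Suppose instead that some $s_0\in E$ has $x_G(s_0)=x_G(t)$. Then $z^g(s_0+1)=z^g(t+1)$. If also $x_G(s_0+1)=x_G(t+1)$, the match would extend to step $t+1$. So some feature $f_i\in G$ has $x_i(s_0+1)\ne x_i(t+1)$.

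Because $G$ matches $g$ through $t$, there is a function $\xi$ with $x_i(s+1)=\xi(x_G(s))$ for all $s\in E$. For $s\le t$, the difference $x_i(s+1)-\xi(x_G(s))$ is a linear function of $\chi(s)$. It too vanishes on $E$ but not at $t$. ∎

For the mixed actions we need three lemmas, which are proved in the Appendix. The first keeps the true teammate among the candidates.

**Lemma 4.5.** *With probability at least $1-\delta/3$, we have $\sum_{s\le t}h(\pi_s,Q_s)\le\beta_t$ for all $t$.*

The second is an explicit form of a theorem of Woodruff and Yasuda [16].

**Lemma 4.6.** *Let $\phi(1),\dots,\phi(\bar t)\in\{0,\dots,\bar t\}^D$. There are numbers $\lambda_t\ge0$, with sum at most $4D\ln(2\bar t)$, such that for all $\theta$ and all $t\le\bar t$,*
$$\langle\theta,\phi(t)\rangle^2\le\lambda_t\sum_{s\le t}\langle\theta,\phi(s)\rangle^2.$$

The third charges an unkept promise to prediction error. If an iteration's promise was attained by the candidate $g$, define its *cost* as
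$$c=\min\Big\{1,\sum_{s\text{ in the iteration}}h(p_s^g,\pi_s)\Big\}.$$

**Lemma 4.7.** *Conditionally on the history at the start of an iteration, $\mathbb E[v-R]\le\epsilon+(4/\epsilon)\,\mathbb E[c]$.*

We can now state the guarantee of LUF. The notation $\tilde O$ hides factors polylogarithmic in the displayed quantities and in $1/\delta$.

**Theorem 4.8.** *(a) Let the teammate be Markovian and unichain, with $\epsilon$-return mixing time at most $T$. With probability at least $1-\delta$, the return of LUF is at least $U^*-5\epsilon$ at all times after*
$$\tilde O\!\left(\frac{D\,K^3Nq^2\,T}{\epsilon^3}\right)$$
*steps. Here $D$ is any bound on the $(K,M)$-rank for $M=2^{\lfloor\log N\rfloor+1}-1$. In particular, one may take $D=\min\{N_K,\ 2N\,B(K,\lfloor\log N\rfloor)\}$.*

*(b) With any teammate, with probability at least $1-\delta$, the return is at least $SV-5\epsilon$ at all times $t\ge\epsilon^{-2}\ln(1/\delta)$.*

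*Proof.* We use two standard inequalities. Let $X_j$ and $c_j$ be adapted sequences, where $X_j$ lies conditionally in an interval of length $1$ and $c_j\in[0,1]$. Write $\mathbb E_j$ for expectation given the past. Each of the following holds for all $J$ simultaneously, with probability at least $1-\delta'$:
$$\sum_{j\le J}(X_j-\mathbb E_jX_j)\le\epsilon J+\frac{\ln(1/\delta')}{8\epsilon},\tag{1}$$
$$\sum_{j\le J}\mathbb E_jc_j\le2\sum_{j\le J}c_j+2\ln(1/\delta').\tag{2}$$
Both follow from Ville's inequality for nonnegative supermartingales. For (1), use Hoeffding's lemma with parameter $8\epsilon$. For (2), use $\mathbb E_je^{-c_j}\le e^{-\mathbb E_jc_j/2}$.

For part (a), apply them to the iterations of $e^*$, with $X_j=v_j-R_j$ and $\delta'=\delta/3$. Assume that (1), (2) and the conclusion of Lemma 4.5 all hold. This has probability at least $1-\delta$. The true teammate is then always a candidate of $e^*$. Since $H\ge T$, the promise of $e^*$ is always at least $U^*-\epsilon$.

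*Total cost.* Consider the iterations of $e^*$ completed by step $\bar t$. By Lemma 4.4, those that contain a break have total cost at most $q^2(D+K)$.

In any other iteration, some set $G$ matches the candidate $g$ throughout. Write $h_s=h(p_s^g,\pi_s)$ for all steps $s$, including those before the iteration. Since $\sqrt h$ is a metric, we have $h_s\le2h(p_s^g,Q_s)+2h(\pi_s,Q_s)$. So the terms before the iteration sum to at most $4\beta_{\bar t}$.

Call a step $t$ of the iteration *counted* if the terms $h_s$ over the earlier steps of the iteration sum to at most $1$. The cost is at most the sum of $h_t$ over the counted steps. For a counted step,
$$\sum_{s\le t}h_s\le4\beta_{\bar t}+3\le5\beta_{\bar t}.$$
For each action $b$, the quantity $\sqrt{p_s^g(b)}-\sqrt{\pi_s(b)}$ is, for $s\le t$, a function of $x_G(s)$ minus a function of $x_F(s)$. It is therefore linear in $\phi(s)$. Applying Lemma 4.6 and summing over $b$ gives $h_t\le5\beta_{\bar t}\lambda_t$. Altogether,
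$$\sum_jc_j\le q^2(D+K)+20\,\beta_{\bar t}\,D\ln(2\bar t).\tag{3}$$

*Debt.* By (1), Lemma 4.7 and (2), the debt of $e^*$ after these iterations satisfies
$$\Gamma_{e^*}=H\sum_j(v_j-R_j-2\epsilon)\le\frac H\epsilon\Big(8\sum_jc_j+9\ln\frac3\delta\Big).$$
With (3), this gives
$$\max(\Gamma_{e^*},0)+H=O\big(DKNq^2T\,\epsilon^{-1}\ln^2(2N\bar t/\delta)\big).$$
Also $1/\omega_{e^*}=\tilde O(K^2)$. So $e^*$ is eligible at every decision made from some time $t_0=\tilde O(DK^3Nq^2T/\epsilon^2)$ on.

*Return.* An iteration begun before $t_0$ has length at most $\epsilon t_0$. Hence every step after $2t_0$ lies in an iteration whose promise is at least $U^*-\epsilon$. Promises and payoffs are nonnegative. By Lemma 4.1,
$$\sum_{s\le t}r_s\ge t(U^*-\epsilon)-2t_0-3\epsilon t.$$
This is at least $t(U^*-5\epsilon)$ once $t\ge2t_0/\epsilon$, which proves (a).

*Safety.* For part (b), apply (1) with $\delta'=\delta$ to $SV-r_s$ on the steps that use the safety policy. All other steps have a promise of at least $SV$. Lemma 4.1 then gives, for all $t$,
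$$\sum_{s\le t}r_s\ge t\,SV-4\epsilon t-\frac{\ln(1/\delta)}{8\epsilon}.\qquad∎$$

## 5. DETERMINING THE EXPONENT

With many actions, a block of the password can be a single letter. Theorem 3.1 then uses about $\log N$ blocks, which agrees with Lemma 4.3. With two actions, a block needs about $\log n$ letters. The states spent on reading them leave room for only about $\log(N/\log n)$ blocks.

This loss is not a defect of the example. We show that the Markov property imposes nearly the same loss on every library.

The idea is to split the values of each feature into light and heavy ones. A light value rules out most states at once, so cylinders of low degree suffice there. A feature has few heavy values, and while it stays among them it behaves like one of a small number of tiny automata. We cut the history at the last light value.

**Lemma 5.1.** *Suppose that each feature is Markovian on its own. For an integer $1\le\kappa\le M$, put*
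$$d=\lfloor\log M\rfloor,\qquad d_0=1+\lfloor\log(M/\kappa)\rfloor,\qquad\Psi=(\kappa+1)^{(\kappa q^2+2)d}.$$
*Then the $(k,M)$-rank is at most $2q^2\,\Psi\,M\,B(k,d_0)$.*

*Proof.* A *small automaton* is a partial deterministic automaton over $A^2$ on the states $1,\dots,\kappa$, with one start state and one accepting state. There are at most $(\kappa+1)^{\kappa q^2+2}$ of them, and one of them accepts every word. A *test* is the indicator that a word is accepted by each of at most $d$ given small automata. There are at most $\Psi$ tests.

Fix a play of length $\bar t$. We use three kinds of coordinates.

1. The $D_0=M\,B(k,d_0)$ coordinates from the proof of Lemma 4.3, taken for sets $I$ of size at most $d_0$. Call these *low*.
2. For each test $\psi$, the function $s\mapsto\psi(\sigma_1\cdots\sigma_{s-1})$.
3. For each low coordinate $\alpha$, joint action $\sigma$ and test $\psi$, the function
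$$(\alpha*_\sigma\psi)(s)=\sum_{s'<s}\alpha(s')\,\mathbf 1[\sigma_{s'}=\sigma]\,\psi(\sigma_{s'+1}\cdots\sigma_{s-1}).$$

All take values in $\{0,\dots,\bar t\}$. Their number is at most $D_0+\Psi+q^2\Psi D_0\le2q^2\Psi D_0$.

Now let $x_G$ take a set $S$ of at most $M$ values on steps $1,\dots,t$. All identities below refer to these steps. Call a value of a feature in $G$ *heavy* if more than $M/\kappa$ points of $S$ have it, and *light* otherwise. Each feature has fewer than $\kappa$ heavy values.

Let $z\in S$ have a light coordinate $z_i$. At most $M/\kappa$ points of $S$ satisfy $x_i=z_i$. Apply Lemma 4.2 to the indicator of $z$ on those points, and multiply by $\mathbf 1[x_i=z_i]$. This expresses $\mathbf 1_z=\mathbf 1[x_G=z]$ by cylinders of degree at most $d_0$. So $\mathbf 1_z$ is a linear combination of low coordinates.

By Lemma 4.2, it suffices to express each cylinder $\mu=\mathbf 1[x_I=y]$ with $I\subseteq G$ and $|I|\le d$. If $y$ has a light coordinate, then $\mu$ is a sum of indicators of the kind just treated. So suppose that all coordinates of $y$ are heavy.

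For a value $y'$ of $I$, define a function $\psi_{y'}$ of words as follows. Start the features of $I$ at $y'$ and feed them the word. The function is $1$ if they take only heavy values, including at the start, and end at $y$. Otherwise it is $0$. Each feature is Markovian on its own, so its restriction to its heavy values is a small automaton. Hence $\psi_{y'}$ is either a test or identically zero.

If $x_I(s)=y$, then either no feature of $I$ has been light up to step $s$, or there is a unique last step $s'<s$ at which one was. Write $z_I\cdot\sigma$ for the value of $I$ that follows $z_I$ under $\sigma$. Then
$$\mu(s)=\psi_{x_I(1)}(\sigma_1\cdots\sigma_{s-1})+\sum_z\sum_\sigma\big(\mathbf 1_z*_\sigma\psi_{z_I\cdot\sigma}\big)(s),$$
where $z$ ranges over the points of $S$ with a light coordinate in $I$. Indeed, exactly one term of the expanded sum equals $1$ when $x_I(s)=y$, and every term is $0$ otherwise.

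Each $\mathbf 1_z$ is a linear combination of low coordinates, and $*_\sigma$ is linear in its first argument. So $\mu$ is a linear combination of our coordinates. ∎

When the features are known, the hypothesis of Lemma 5.1 costs nothing. Replace each feature $f$ by its Myhill–Nerode refinement $\hat f$. This gives two histories the same value exactly when $f$ agrees on all their common continuations. The feature $\hat f$ is Markovian on its own, and it determines $f$.

If $f$ belongs to a Markovian set $F$, then the value of $F$ determines $\hat f$. So the refinement changes neither $N(F)$ nor the teammate. Any $\hat f$ with infinitely many values comes from no Markovian set, and we replace it by a constant.

This leads to our main result.

**Theorem 5.2.** *Let $4\le N\le n$.*

*(a) With $d=\lfloor\log N\rfloor$,*
$$\max_{2\le q\le n}C(n,N,q)=\Big(\frac nd\Big)^{d}\,n^{\pm O(1)}.$$

*(b) For each fixed $q\ge2$, if $N\ge\log n$, then*
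$$C(n,N,q)=n^{\log(N/\log n)\,\pm\,O(\log\log N)},$$
*where the implied constant depends only on $q$.*

*Proof.* For the upper bounds, run LUF with $\epsilon=1/100$ and $\delta=1/3$. Since $K,N,q,T=O(n)$, Theorem 4.8 gives $C\le\tilde O(D)\,n^{O(1)}$.

For the lower bounds, suppose that the example of Section 3 has at most $n$ features and at most $N$ relevant values. Then $L\le N$, so its mixing time is admissible. Theorem 3.1 gives $C\ge q^L/48$, which is trivially true when $Lq^L/4<12$.

(a) We may take $D=2N\,B(n,d)\le2N(en/d)^d\le2N^3(n/d)^d$.

For the lower bound, use $d-1$ blocks of length $1$, with $q=\lfloor n/d\rfloor\ge2$. There are at most $n$ features and $2^d-1\le N$ relevant values. Moreover,
$$q^{d-1}\ge\Big(\frac n{2d}\Big)^{d-1}\ge\frac{(n/d)^d}{nN}.$$

(b) Refine the library as above, and apply Lemma 5.1 with
$$\kappa=\max\big\{1,\lfloor\log n/\log^2N\rfloor\big\}\le N.$$
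If $\kappa=1$, then $\log\Psi=O(\log N)$. Otherwise $\log\Psi=O(\kappa\log^2N)$. In both cases $\Psi=n^{O(1)}$. Since $M<2N$ and $\kappa\ge\log n/(2\log^2N)$,
$$d_0\le\log(N/\log n)+2\log\log N+3.$$
The upper bound follows from $B(n,d_0)\le2n^{d_0}$.

For the lower bound, use $d'=\lfloor\log(N/\log n)\rfloor-1$ blocks of length $\ell=\lfloor\log_q(n/\log N)\rfloor$. If $d'<1$ or $\ell<1$, then $\log(N/\log n)=O(1)$ and there is nothing to prove. Otherwise there are $d'q^\ell\le n$ features, and fewer than $\ell2^{d'+1}\le N$ relevant values. Since $d'\le\log n$,
$$q^{d'\ell}\ge\Big(\frac n{q\log N}\Big)^{d'}\ge n^{\,d'-\log q-\log\log N}.\qquad∎$$

Thus, for a fixed action set and $N\le n\le N^{O(1)}$, the exponent of $n$ is $(1+o(1))\log N$. For a very large library, with $\log n=\Theta(N^\alpha)$ and $0<\alpha<1$, it is $(1-\alpha+o(1))\log N$.

## 6. RELATED WORK

The model and the goals of targeted optimality and safety are those of Chakraborty and Stone [2]. Theorem 4.8 has lower powers of $T$ and $1/\epsilon$ than their bound, and it does not depend on $n$. It is not uniformly better, because it carries an extra factor $Nq^2$.

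The closest general problem is feature selection in factored MDPs. Diuk, Li and Leffler [3] obtain bounds exponential in the in-degree of the dynamics. Guo and Brunskill [8] need only the in-degree of the necessary features, under a diameter assumption and a condition that makes wrong parent sets detectable. Efroni et al. [5] obtain a logarithmic dependence on $n$ under a reachability condition, when the learner cannot affect the irrelevant features. In Theorem 3.1 the learner does affect them, and this is the source of the hardness. Golowich, Moitra and Rohatgi [7] give a quasi-polynomial bound for block MDPs decoded by decision trees. That bound concerns running time, and the sample complexity in their model is polynomial.

One can also treat each subset of features as a state representation and select among them [11, 14]. Those bounds are polynomial in the number of representations, which can be exponential in $N$. For example, let play proceed in cycles of three steps, and let every feature record the phase and the learner's first action in the cycle. Let feature $(a,a')$ also flag whether the learner's first two actions were $a$ and $a'$. For $q\ge3$, choosing one $a'$ for each $a$ gives $q^q$ different Markovian representations. Each has $q$ features and $N=3q+1$ values, and the library has only $q^2$ features.

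Several of our tools are borrowed. For Boolean vectors, Lemma 4.2 follows from the known fact that interpolation degree is at most VC dimension (see Moran and Rashtchian [13]). Our proof of it is the peeling argument from recursive teaching [17]. Following the best promise until it fails a reward test comes from Maillard et al. [11]. Confidence sets built around an online predictor appear in [1], and Hellinger analyses of decision making in [6]. Lemma 4.4 uses the standard argument for learning a noiseless linear function [10].

It is also well known that a low-dimensional linear structure permits efficient exploration [15, 4]. Once Lemma 4.3 is available, the results of Du et al. [4] suggest another route to an $n^{O(\log N)}$ bound, in the episodic setting and with a larger constant in the exponent. To our knowledge, the dependence on the logarithm of the number of feasible values, the matching lower bound, and Lemma 5.1 are new.

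## 7. CONCLUSION AND FUTURE WORK

The ordering assumed by LCM cannot be removed at polynomial cost, but it can be removed at quasi-polynomial cost. At fixed accuracy and mixing time $O(N)$, with $N\le n$, we determined this cost up to a polynomial factor when the action set may grow with the library. For a fixed action set and $N\ge\log n$, we determined its exponent up to an additive $O(\log\log N)$.

Closing that additive gap remains open, as does the optimal dependence on $\epsilon$. LUF also searches over all small machines, and we have not shown that its sample complexity can be achieved in comparable running time.

## APPENDIX

**Proof of Lemma 4.5.** The product $\prod_{s\le t}Q_s(b_s)$ is the prior average of $\prod_{s\le t}p_s^g(b_s)$. Put $\gamma=1/(t+1)$. Consider the machines that have the true transition table and whose mixed action in each state is $(1-\gamma)$ times the true one plus $\gamma$ times an arbitrary one.

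These machines have prior mass $M^{-Mq^2}\gamma^{M(q-1)}$. Each has likelihood at least $(1-\gamma)^t\ge1/e$ times the true likelihood. Hence
$$\sum_{s\le t}\ln\frac{\pi_s(b_s)}{Q_s(b_s)}\le Mq^2\ln\big(3M(t+1)\big).$$
Given the past, $\sqrt{Q_s(b_s)/\pi_s(b_s)}$ has expectation $1-h(\pi_s,Q_s)/2$. Therefore
$$\prod_{s\le t}\sqrt{Q_s(b_s)/\pi_s(b_s)}\;e^{h(\pi_s,Q_s)/2}$$
is a nonnegative supermartingale that starts at $1$. By Ville's inequality it stays below $3/\delta$ with probability at least $1-\delta/3$. Take logarithms and combine with the previous display. ∎

**Proof of Lemma 4.6.** We follow the proof of Theorem 1.5 in [16]. Let $\Lambda_t=\sum_{s\le t}\phi(s)\phi(s)^\top$. Let $P_t$ be the product of its nonzero eigenvalues, with the empty product equal to $1$.

Suppose that $\phi(t)$ lies in the range of $\Lambda_{t-1}$. Put $\nu=\phi(t)^\top\Lambda_{t-1}^+\phi(t)$, where $+$ denotes the pseudoinverse. Then $P_t=(1+\nu)P_{t-1}$. By Cauchy–Schwarz, $\langle\theta,\phi(t)\rangle^2\le\nu\,\theta^\top\Lambda_{t-1}\theta$. So we may take $\lambda_t=\nu/(1+\nu)\le\ln(P_t/P_{t-1})$.

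There are at most $D$ other steps, and for them we take $\lambda_t=1$. On such a step, $P_t/P_{t-1}$ is the squared distance from $\phi(t)$ to the range of $\Lambda_{t-1}$. The product of these squared distances is the Gram determinant of linearly independent integer vectors, so it is at least $1$.

It follows that $\sum_t\lambda_t\le D+\ln P_{\bar t}$. By Hadamard's inequality, $P_{\bar t}\le\det(I+\Lambda_{\bar t})\le(1+\bar t^{\,3})^D$. Finally, $1+\ln(1+\bar t^{\,3})\le4\ln(2\bar t)$. ∎

**Proof of Lemma 4.7.** At each point of the iteration, let $W\in[0,1]$ be the expected value of $R$ if the remaining steps were played with the candidate $g$ under the chosen policy. Then $W$ starts at $v$ and ends at $R$.

Consider one step, and abbreviate $p=p_s^g$, $\pi=\pi_s$ and $h=h(p,\pi)$. Let $X(b)$ be the change in $W$ if the teammate plays $b$. Then $|X|\le1$ and $\sum_bp(b)X(b)=0$. Put $Y=\sum_b\pi(b)X(b)^2$. The identity
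$$\pi-p=2\sqrt\pi\,(\sqrt\pi-\sqrt p)-(\sqrt\pi-\sqrt p)^2$$
and Cauchy–Schwarz give $\sum_b\pi(b)X(b)\ge-2\sqrt{hY}-h$.

Let $\Phi=W+\epsilon W^2$. With the true teammate, the expected change in $\Phi$ is
$$(1+2\epsilon W)\sum_b\pi(b)X(b)+\epsilon Y\ \ge\ -3\sqrt{hY}-\tfrac32h+\epsilon Y\ \ge\ -\frac{9h}{4\epsilon}-\tfrac32h\ \ge\ -\frac{3h}\epsilon.$$

Stop just before the first step that would take the iteration's sum of $h$ above $1$, or at the end of the iteration if there is no such step. This is a stopping time, because each $h$ is determined before its step is played. The sum of $h$ over the steps taken is at most $c$. Hence
$$v\le\mathbb E[\Phi_{\rm stop}]+(3/\epsilon)\,\mathbb E[c].$$
If we stop early, then $c=1$ and $\Phi_{\rm stop}\le c+\epsilon$. Otherwise $\Phi_{\rm stop}\le R+\epsilon$. In both cases $\Phi_{\rm stop}\le R+\epsilon+c$, and the lemma follows. ∎
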